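\documentclass[a4paper]{article}
\usepackage[margin=20truemm]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,bm,cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cloc}{c_{\rm local}}
\newcommand{\Lloc}{\mathcal{L}_{c_{\rm local}}}

\title{A nearly tight worst-case bound on copies per training state\\
for the local optimal transport loss without quantum memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generative model for a quantum ensemble can be trained with an optimal transport loss whose ground cost is local.
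The existing estimator of this loss tests each of $M$ pure training states against each of $M_g$ model circuits, so it needs at least $M_g$ copies of every state.
In this paper, we show that in the worst case no protocol without quantum memory does much better.
For sufficiently small $\eps$ and $M\ge M_g\ge{\rm polylog}(M/\eps)$, we construct circuits of size ${\rm polylog}(M/\eps)$ for which estimating the loss within $\eps$ requires a supply of $M_g/(\eps^2\,{\rm polylog}(M/\eps))$ copies per state.
This is optimal up to the polylogarithmic factor, and it also holds for choosing the better of two parameter values.
The measurements may be adaptive and entangled across different training states.
For $M=M_g$ and fixed small $\eps$, even joint measurements on $o(\log M)$ copies of each state need $M^{1-o(1)}$ copies per state.
With the global ground cost, $O(\log M)$ single-copy measurements per state suffice, so locality can make the loss exponentially more expensive to measure.
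The main tool is a strong XOR lemma for adaptive measurements of families of incompatible observables.
\end{abstract}

\section{Introduction}

In quantum machine learning with quantum data, measuring a training example destroys it.
A dataset therefore has two sizes: the number of different states, and the number of identical copies available for each of them.
For some tasks the first can replace the second; for example, a linear readout can be trained with one shot per state \cite{Romancino}.
It is natural to ask if the same is true of generative modeling, where the goal is to reproduce a whole ensemble of states.

Tezuka, Uno and Yamamoto \cite{TUY} proposed to learn an ensemble by minimizing an {\it optimal transport loss (OTL)} between $M$ training states and $M_g$ circuits sampled from a model.
To mitigate vanishing gradients, they replaced the trace distance by a local ground cost \cite{Khatri,Cerezo}.
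Their algorithm runs each inverse circuit on each training state $N_s$ times, and so uses $M_gN_s$ copies per state.
They bounded the resulting error by $O(\sqrt{M/N_s})$ for $M=M_g$ and separated ensembles, and they left coherent access and quantum memory for future work.
Since the loss is a single number averaged over the dataset, one may hope that a better measurement removes the factor $M_g$.

The known lower bounds do not exclude this hope.
For the fidelity cost and arbitrary measurements, Yao et al.\ \cite{Yao} proved that $\Omega(M^{1-\gamma})$ samples are needed in total, for every $\gamma>0$; this is less than one copy per state.
Azarmehr et al.\ \cite{ABRR} proved a nearly quadratic bound for classical algorithms that read entries of a cost matrix, but a quantum measurement need not read one entry at a time.
Closest to our work are the bounds for shadow tomography of {\it one} state.
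Estimating $M_g$ observables without quantum memory can take $\tilde\Omega(M_g/\eps^2)$ copies \cite{CCHL}, and polylogarithmic dependence on $M_g$ requires joint measurements on $\Omega(\eps^{-2}\log M_g)$ copies \cite[Proposition~I.5]{Li}.
The standard hard instance hides one biased observable in the state.
It becomes easy for a dataset of $M_g$ such states, because testing each state against a few random observables already finds some of the biases.

In this paper, we prove that the factor $M_g$ is nevertheless necessary in the worst case, up to powers of $\log(M/\eps)$.
For $M=M_g$, this raises the lower bound per state from one that does not grow with $M$ to a nearly optimal $\tilde\Omega(M/\eps^2)$.
To defeat the pooling of information across states, we need two distributions of training states that have different losses, but for which each state reveals its origin with advantage much smaller than $1/M$.
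We hide a random number of biased observables in each state and match the moments of this number.
A new XOR lemma shows that the remaining, higher moments are almost invisible to adaptive measurements.

Section~\ref{sec:prelim} defines the problem and collects upper bounds.
Section~\ref{sec:main} states the lower bound and its consequences for training and for limited quantum memory.
Section~\ref{sec:construction} gives the construction and the XOR lemma, and Section~\ref{sec:conclusion} concludes.
The proofs are in the Appendices.

\section{Preliminaries}
\label{sec:prelim}

We recall the loss in Sec.~\ref{sec:loss}, and describe the allowed measurements in Sec.~\ref{sec:protocol}.
We write $[m]=\{1,\dots,m\}$.

\subsection{Optimal transport loss with local ground cost}
\label{sec:loss}

\begin{definition}[Ground costs and empirical OTL \cite{TUY}]
For an $n$-qubit pure state $\ket\psi$ and a circuit $U$, the local and global ground costs are
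\begin{equation}
\cloc(\psi,U)=\sqrt{\frac1n\sum_{l=1}^n\frac{1-\bra\psi UZ_lU^\dagger\ket\psi}{2}},\qquad
c_{\rm tr}(\psi,U)=\sqrt{1-|\bra\psi U\ket{0^n}|^2}.
\end{equation}
For training states $\psi_1,\dots,\psi_M$ and circuits $U_1,\dots,U_{M_g}$, the OTL with ground cost $c$ is
\begin{equation}
\mathcal{L}_c=\min_{\pi\ge0}\sum_{i,j}c(\psi_i,U_j)\pi_{i,j}
\quad\text{subject to}\quad \sum_j\pi_{i,j}=\frac1M,\quad\sum_i\pi_{i,j}=\frac1{M_g}.
\end{equation}
\end{definition}

The circuits are known and the training states are unknown.
In a generative model, $U_j=U(\bm z_j,\bm\theta)$, where the rotation angles are products of trainable parameters $\bm\theta$ and latent variables $\bm z_j$.
Any list of circuits with at most $G$ two-qubit gates has this form, up to phases, for one layout of ${\rm poly}(G,n)$ Pauli rotations: we take the angles of $U_j$ as $\bm z_j$.

\subsection{Measurement protocols and upper bounds}
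\label{sec:protocol}

\begin{definition}[$(k,N)$-protocol]
A $(k,N)$-protocol has $N\ge1$ rounds.
In each round it receives $\bigotimes_{i=1}^M\ket{\psi_i}^{\otimes k}$ and applies a POVM with finitely many outcomes, which may depend on all earlier outcomes.
Only the outcomes, called the {\it record}, are kept.
It estimates a loss within $\eps$ if, for all pure training states, its output is within $\eps$ of that loss with probability at least $2/3$.
\end{definition}

The supply is thus $kN$ copies per state.
The case $k=1$ contains all protocols without quantum memory, and also allows joint measurements of different states, such as swap tests.
The following upper bounds are direct consequences of known tools; see Appendix~\ref{app:upper}.

\begin{proposition}
\label{prop:upper}
Let $M\ge M_g\ge2$ and $0<\eps<1$. For all circuits, the following losses can be estimated within $\eps$:
\begin{itemize}
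\item[(a)] $\Lloc$, by the estimator of \cite{TUY}, with $k=1$ and $N=M_g\lceil\eps^{-2}\ln(6MM_g)\rceil$;
\item[(b)] $\mathcal{L}_{c_{\rm tr}}$, with $k=1$ and $N=O(\eps^{-4}\log M)$;
\item[(c)] $\Lloc$, with $k=O(\eps^{-4}\log^2M)$ and $N=1$.
\end{itemize}
If all ground costs are at least $1/2$, then $\eps^{-4}$ can be replaced by $\eps^{-2}$.
\end{proposition}

\section{Lower bound on the number of copies}
\label{sec:main}

We state the result in Sec.~\ref{sec:statement} and discuss its meaning and restrictions in Sec.~\ref{sec:discussion}.

\subsection{Estimating the loss and training the model}
\label{sec:statement}

\begin{theorem}[Copies per training state]
\label{th:main}
There is a universal constant $C$ with the following property.
Let $0<\eps\le1/C$, put $\ell=\ln(M/\eps)$, and suppose that $M\ge M_g\ge C\ell^4$ and $1\le k\le\ell/\eps^2$.
Then there are circuits $U_1,\dots,U_{M_g}$ on at most $C\ell^3$ qubits, each with at most $(k\ell)^C$ two-qubit gates, such that every $(k,N)$-protocol estimating $\Lloc$ within $\eps$ satisfies
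\begin{equation}
\label{eq:main}
N\ \ge\ \frac{M_g}{C\,\ell^{21}k^2\eps^2}\,\exp\Big(-C\eps\min\big\{k,\sqrt{k\ell}\big\}\Big).
\end{equation}
This remains true under the promise that all ground costs are at least $1/2$.
\end{theorem}

A learning algorithm might try to optimize the loss without evaluating it.
This does not avoid the bound.

\begin{corollary}[Training]
\label{co:training}
Under the assumptions of Theorem~\ref{th:main}, there are a model $U(\bm z,\bm\theta)$ of size ${\rm poly}(k,\ell)$, latent values $\bm z_1,\dots,\bm z_{M_g}$, and two parameter vectors with the following property.
Suppose that, for all pure training states, a $(k,N)$-protocol selects with probability at least $2/3$ one of the two vectors whose local OTL is within $\eps$ of the smaller one.
Then $N$ satisfies Eq.~\eqref{eq:main}.
\end{corollary}

Both statements are proved in Appendix~\ref{app:main}.

\subsection{Dependence on locality, data size and memory}
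\label{sec:discussion}

Within the range of Theorem~\ref{th:main}, we obtain the following worst-case picture.
\begin{itemize}
\item For $k=1$, Eq.~\eqref{eq:main} and Proposition~\ref{prop:upper}(a) determine the number of copies per state as $M_g/\eps^2$, up to powers of $\ell$. The simple estimator of \cite{TUY} is therefore nearly optimal.
\item For $k=1$, $M=M_g$ and fixed $\eps$, the global cost needs $O(\log M)$ copies per state, whereas the local cost needs $M/{\rm polylog}\,M$.
\item More data hardly help. For $k=1$, we still have $N\ge M_g^{1-o(1)}/\eps^2$ whenever $M/\eps\le\exp(M_g^{o(1)})$.
\item A small memory hardly helps. Let $M=M_g$ and $\eps=M^{-o(1)}$, with all costs at least $1/2$. If $k=o(\eps^{-2}\log M)$, then $M^{1-o(1)}$ rounds are needed. With $k=O(\eps^{-2}\log^2M)$, one round suffices.
\end{itemize}

The theorem has two restrictions, and neither can simply be dropped.
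First, it concerns specially chosen circuits.
If every $U_jZ_lU_j^\dagger$ acts on $O(1)$ qubits, then local classical shadows \cite{HKP} need only $O(\log M)$ copies per state at fixed $\eps$.
Second, it bounds the supply per state, and not the total consumption when copies are unlimited.
For $M=M_g$ and fixed $\eps$, the algorithm of Beretta and Rubinstein \cite{BR} reads only $M^{2-\delta(\eps)}$ ground costs, with $\delta(\eps)>0$.
Our theorem says that any such saving without quantum memory must still spend nearly $M$ copies on some state.

\section{Construction of the hard instance}
\label{sec:construction}

We describe the circuits in Sec.~\ref{sec:circuits}, the training states in Sec.~\ref{sec:ensembles}, and the XOR lemma in Sec.~\ref{sec:xor}.
The parameters are
\begin{equation}
\beta=10^4\eps,\qquad K=\lceil\log_2(100M)\rceil,\qquad R=K^2,\qquad m=\lfloor M_g/R\rfloor,
\end{equation}
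and $D$ is the least power of two above $e^{16\ell}$.
For large $C$, we have $\beta\le1/2$, $m\ge R$ and $M_g\le2Rm$.

\subsection{Model circuits}
\label{sec:circuits}

We first need observables that remain incompatible on $k$ copies and under tensor products.
Let $O^{(l)}$ denote $O$ acting on the $l$-th of $k$ copies.
The next lemma is proved in Appendix~\ref{app:observables}.

\begin{lemma}[Incompatible observables]
\label{le:observables}
Let $m\ge2$, and let $\varphi:\{\pm1\}^k\to[-1,1]$ have mean zero.
There are circuits $V_1,\dots,V_m$ of size ${\rm poly}(k,\log m)$ on $q=O(\log(mk))$ qubits, and a number $\kappa=O(kq\log m)$, such that $O_j=V_j^\dagger Z_1V_j$ and $B_j=\varphi(O_j^{(1)},\dots,O_j^{(k)})$ satisfy the following.
\begin{itemize}
\item[(i)] $|\Tr[O_jO_{j'}]|\le10^{-5}\,2^q$ for $j\ne j'$.
\item[(ii)] For every $t\ge1$ and every state $\xi$, with $\bm j$ uniform on $[m]^t$,
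\[
\E_{\bm j}\big(\Tr[\xi\,B_{j_1}\otimes\dots\otimes B_{j_t}]\big)^2\le(\kappa/m)^{\max\{1,t/2\}}.
\]
\end{itemize}
\end{lemma}

We use this lemma with the function $\varphi$ in Eq.~\eqref{eq:phi}; for $k=1$ it is a multiple of $x$.
Put $d=2^q$.
The {\it data} consist of $R+1$ registers of $q$ qubits and an environment of dimension $D$, in total $w=O(\ell^3)$ qubits.
We add $w$ ancillas, so that $n=2w$.

Let $p$ be the first qubit of register $r$.
The circuit $U_{r,j}$ applies, in this order, a CNOT from $p$ to every other data qubit, a Hadamard gate on $p$, a CNOT from $p$ to every ancilla, and $V_j^\dagger$ on register $r$.
Write $O_{r,j}$ for $O_j$ on register $r$.
If $l$ is an ancilla, then $U_{r,j}Z_lU_{r,j}^\dagger=O_{r,j}Z_l$.
If $l$ is a data qubit, then $U_{r,j}Z_lU_{r,j}^\dagger$ contains the factor $X^{\otimes w}$ on the ancillas.
Hence, for every data state $\ket\chi$,
\begin{equation}
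\label{eq:cost}
\cloc\big(\ket\chi\ket{0^w},U_{r,j}\big)=\sqrt{\tfrac12-\tfrac14\bra\chi O_{r,j}\ket\chi}\ \ge\ \tfrac12 .
\end{equation}
The model consists of the $U_{r,j}$ with $(r,j)\in[R]\times[m]$, together with $M_g-Rm$ of the circuits $U_{R+1,j}$ as padding.

\subsection{Training ensembles}
\label{sec:ensembles}

Moment matching is a standard method for statistical lower bounds \cite{WY,TKV}, and it has also been applied to the spectrum of a quantum state \cite{YLD}.
We use \v Spalek's dual polynomial for the OR function.
A short proof is included in Appendix~\ref{app:main}.

\begin{lemma}[Matching moments \cite{Spalek}]
\label{le:moments}
For $K\ge2$, there are distributions $\nu_0,\nu_1$ on $\{0,\dots,K^2\}$ whose first $K$ moments agree, with $\nu_0(0)\ge1/8$ and $\nu_1(0)=0$.
\end{lemma}

\begin{definition}[Hard ensembles]
\label{def:ensembles}
For $h\in\{0,1\}$, a state of the ensemble $\mathcal{E}_h$ is drawn as follows.
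\begin{enumerate}
\item Draw a size from $\frac{15}{16}\delta_0+\frac1{16}\nu_h$, a uniform set $S\subseteq[R]$ of that size, and a uniform $\bm j\in[m]^R$.
The circuits $U_{r,j_r}$ with $r\in S$ are called {\it planted}.
\item Let $\rho$ be the product state that equals $(I+\beta O_{j_r})/d$ on each register $r\in S$ and $I/d$ on the other registers.
\item Draw a circular complex Gaussian vector $g$ with covariance $\rho\otimes I/D$.
Put $\ket\chi=g/\|g\|$ and output $\ket\chi\ket{0^w}$.
\end{enumerate}
\end{definition}

Each training state is drawn once, independently of the others, and all its copies are identical.
By Eq.~\eqref{eq:cost}, a planted circuit is cheaper than the others by order $\beta$.
More states have a planted circuit under $\mathcal{E}_1$ than under $\mathcal{E}_0$, and this separates the two losses.

\subsection{XOR lemma for adaptive measurements}
\label{sec:xor}

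Since the moments agree, a protocol can distinguish the ensembles only through correlations among more than $K$ registers.
The following theorem shows that their effect on the record decays exponentially, even though each measurement may be entangled across the registers.

\begin{theorem}[Strong XOR lemma]
\label{th:xor}
Let $A_1,\dots,A_m$ be traceless Hermitian operators on a finite-dimensional space $\mathcal{K}$, with $I+A_j$ positive definite.
For $\bm j\in[m]^s$ and $\zeta\in\mathbb{C}^s$, put
\[
\sigma_{\bm j}(\zeta)=\bigotimes_{r=1}^s\frac{I+\zeta_rA_{j_r}}{\dim\mathcal{K}}.
\]
Let $\eta>0$, and suppose that for all $1\le t\le s$ and all states $\xi$ on $\mathcal{K}^{\otimes t}$,
\begin{equation}
\label{eq:hyp}
\E_{\bm j\in[m]^t}\big(\Tr[\xi\,A_{j_1}\otimes\dots\otimes A_{j_t}]\big)^2\le\eta^t/N .
\end{equation}
Fix any protocol that adaptively measures $N$ copies of a state on $\mathcal{K}^{\otimes s}$, one copy at a time.
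For $b\in\{0,1\}^s$, let $P_{\bm j,b}$ be the law of its record on the input $\sigma_{\bm j}(b)$.
Then
\begin{equation}
\label{eq:xor}
\E_{\bm j}\Big\|\sum_{b\in\{0,1\}^s}(-1)^{|b|}P_{\bm j,b}\Big\|_1\le2\big(6s\,\eta^{1/4}\big)^s .
\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{app:xor}.
It marks a group of registers when the protocol has concentrated too much attention on their hidden indices.
Marking many registers is exponentially unlikely.
In the unmarked registers, the law of the record stays bounded for large complex $\zeta$, so its mixed differences are exponentially small.
The marking step is in the spirit of heavy-query arguments \cite{IR} and of direct product theorems for search \cite{KSW}.

\section{Conclusion}
\label{sec:conclusion}

For small $\eps$ and $M\ge M_g\ge{\rm polylog}(M/\eps)$, we determined the worst-case number of copies per state needed to estimate the local OTL without quantum memory, up to powers of $\log(M/\eps)$.
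The estimator of \cite{TUY} already attains it.
A substantial improvement in this resource must use joint measurements on many copies, a different ground cost, or additional structure in the circuits or the data.

Several questions remain.
We have not optimized the exponent $21$, and the exact logarithmic factor is open.
Our model has polylogarithmically many latent variables for $k=1$, so the result does not address smooth models with a fixed latent dimension.
It would also be interesting to know the smallest circuit depth at which a nearly linear bound holds.

\appendix
\section*{Appendices}

\section{Proof of Proposition~\ref{prop:upper}}
\label{app:upper}

\begin{proof}
A transport plan has total mass one, so it suffices to estimate every ground cost within $\eps$.

(a) The fraction of ones in one shot lies in $[0,1]$ and has mean $p=\cloc^2$.
The binary relative entropy satisfies ${\rm KL}(x\|p)\ge(\sqrt x-\sqrt p)^2$.
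By the Chernoff--Hoeffding bound, the mean $\bar X$ of $N_s$ shots therefore obeys $P(|\sqrt{\bar X}-\sqrt p|>\eps)\le2e^{-N_s\eps^2}$.
A union bound over the $MM_g$ pairs gives the claim.

(b), (c) Classical shadows estimate $M_g$ fidelities with known pure states within $\eps'$, with failure probability $\delta$, from $O(\log(M_g/\delta)/\eps'^2)$ single copies \cite{HKP}.
A collective measurement does the same for $M_g$ arbitrary observables between $0$ and $I$ with $O(\log M_g\log(M_g/\delta)/\eps'^2)$ copies \cite[Theorem~1.2]{JHL}.
Apply these results to the squared costs with $\delta=1/(3M)$.
Take $\eps'=\eps^2$ in general, and $\eps'=\eps/2$ if the costs are at least $1/2$.
\end{proof}

\section{Proof of Theorem~\ref{th:xor}}
\label{app:xor}

The left side of Eq.~\eqref{eq:xor} is at most $2^s$, so we may assume $s\eta^{1/4}\le1/2$.
Put
\[
\varrho=\frac1{s\eta^{1/4}}\ge2,\qquad\tau=\frac1{4s^3\varrho^2}.
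\]
We discard POVM elements that are zero.
For a record $\omega=(\omega_1,\dots,\omega_N)$, let $E_{\omega,t}$ be the POVM element observed in round $t$.

Fix $\bm j$ and $b$.
For $H\subseteq[s]$, let $\sigma_H$ be $\sigma_{\bm j}$ evaluated at the vector that equals $b$ on $H$ and zero elsewhere.
It is a positive definite state.
For nonempty $T\subseteq[s]\setminus H$, let $A_T$ act as $A_{j_r}$ on each factor $r\in T$ and as the identity elsewhere.
Given a POVM $\{E_x\}$, define
\[
a_T(x)=\frac{\Tr[E_x\sigma_HA_T]}{\Tr[E_x\sigma_H]},\qquad
v_T=\sum_x\Tr[E_x\sigma_H]\,a_T(x)^2 .
\]
Since $A_T$ commutes with $\sigma_H$, the number $a_T(x)$ is the expectation of $A_T$ in the state proportional to $\sigma_H^{1/2}E_x\sigma_H^{1/2}$.
This state does not depend on $\bm j_T$.
For a fixed POVM and fixed $H$, $\bm j_H$ and $b$, tracelessness and Eq.~\eqref{eq:hyp} thus give
\begin{equation}
\label{eq:onestep}
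\sum_x\Tr[E_x\sigma_H]\,a_T(x)=0,\qquad\E_{\bm j_T}v_T\le\eta^{|T|}/N .
\end{equation}

We now define a {\it marking procedure} along a record; it is used only in the analysis.
Start with $H=\emptyset$, and keep a counter, initially zero, for each nonempty $T\subseteq[s]\setminus H$.
Before round $t$, compute the $v_T$ for the POVM of that round.
If some $T$ has counter plus $v_T$ larger than $\tau^{|T|}$, then {\it mark} the first such $T$ in a fixed order: add it to $H$, reset all counters, and repeat the check with the new $H$.
When no such $T$ remains, add each $v_T$ to its counter and proceed to the round.
Let $H_t$, $a_{t,T}$ and $v_{t,T}$ be the values at this moment.
They depend on the record only through its first $t-1$ outcomes, so
\[
Q_{\bm j,b}(\omega)=\prod_{t=1}^N\Tr[E_{\omega,t}\,\sigma_{H_t}]
\]
is a probability distribution.
The set $H_t$ takes at most $s$ values other than $[s]$.
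Hence, on every record and for every nonempty $T$,
\begin{equation}
\label{eq:budget}
\sum_{t:\,T\cap H_t=\emptyset}v_{t,T}\le s\,\tau^{|T|}.
\end{equation}
Finally, define the polynomial $p_\omega(\zeta)=\prod_t\Tr[E_{\omega,t}\,\sigma_{\bm j}(\zeta)]$, so that $p_\omega(b)=P_{\bm j,b}(\omega)$.
We need two lemmas.

\begin{lemma}
\label{le:analytic}
If $\zeta$ agrees with $b$ on $H$ and $|\zeta_r|\le\varrho$ for all $r$, then
$\sum_{\omega:H_N=H}|p_\omega(\zeta)|\le\sqrt{e\,Q_{\bm j,b}(H_N=H)}$.
\end{lemma}

\begin{proof}
On every record define $\Lambda_t=1+\sum_T\zeta^Ta_{t,T}(\omega_t)$, where $\zeta^T=\prod_{r\in T}\zeta_r$ and $T$ runs over the nonempty subsets of $[s]\setminus H_t$.
If $H_N=H$, then $\zeta$ agrees with $b$ on every $H_t$.
Expanding the tensor product then gives $p_\omega(\zeta)=Q_{\bm j,b}(\omega)\prod_t\Lambda_t$.

Under $Q_{\bm j,b}$, the first identity of Eq.~\eqref{eq:onestep} gives $\E[|\Lambda_t|^2\mid\omega_{<t}]=1+u_t$, where $u_t=\E[|\Lambda_t-1|^2\mid\omega_{<t}]$.
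Since $\sum_{T\neq\emptyset}(2s)^{-|T|}\le e^{1/2}-1<1$, the Cauchy--Schwarz inequality gives $u_t\le\sum_T(2s\varrho^2)^{|T|}v_{t,T}$.
By Eq.~\eqref{eq:budget}, on every record,
\[
\sum_tu_t\le s\sum_{T\ne\emptyset}(2s^2)^{-|T|}\le s\big(e^{1/(2s)}-1\big)\le1 .
\]
The product $\prod_t|\Lambda_t|^2/(1+u_t)$ has mean one, so $\E\prod_t|\Lambda_t|^2\le e$.
Another application of Cauchy--Schwarz proves the lemma.
\end{proof}

\begin{lemma}
\label{le:marking}
For every $b$ and $H$, we have $\E_{\bm j}\,Q_{\bm j,b}(H_N=H)\le(s\eta/\tau)^{|H|}$.
\end{lemma}

\begin{proof}
The case $H=\emptyset$ is trivial.
Otherwise, there are at most $s^{|H|}$ ordered partitions $(T_1,\dots,T_p)$ of $H$.
Fix one of them.
It suffices to show that it is the complete sequence of marked sets with average probability at most $(\eta/\tau)^{|H|}$.

Consider a modified procedure that checks only $T_l$ after $l-1$ markings, and checks nothing after $p$ markings.
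Define $Q'_{\bm j,b}$ from it in the same way as $Q_{\bm j,b}$.
On a record where the original procedure marks exactly $T_1,\dots,T_p$, the modified one makes the same markings at the same times.
Such a record has the same probability under both laws.
It is therefore enough to bound the probability that the modified procedure makes all $p$ markings, for uniform $\bm j$ and $\omega\sim Q'_{\bm j,b}$.

Put $H'=T_1\cup\dots\cup T_{l-1}$.
Up to its $(l-1)$-th marking, the modified process depends on $\bm j$ only through $\bm j_{H'}$.
Condition on $\bm j_{H'}$ and on a history ending at that marking, or on the empty history if $l=1$.
Then $\bm j_{T_l}$ is still uniform.
Continue the protocol to round $N$ on the fixed state $\sigma_{H'}$.
This continuation is independent of $\bm j_{T_l}$, and it has the same law as the modified process until the $l$-th marking.
That marking occurs exactly when the sum of $v_{T_l}$ along the continuation exceeds $\tau^{|T_l|}$.
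By Eq.~\eqref{eq:onestep}, this sum has mean at most $\eta^{|T_l|}$.
Markov's inequality bounds the conditional probability by $(\eta/\tau)^{|T_l|}$, and we multiply over $l$.
\end{proof}

With these lemmas we prove Theorem~\ref{th:xor}.

\begin{proof}
For fixed $\bm j$ and $\omega$, the marking procedure reads $b_r$ only when $r$ has been marked.
It is thus a decision tree in $b$, whose leaves partition $\{0,1\}^s$ into subcubes.
A leaf fixes the bits in its final set $H_N$ and leaves the others free.
Represent it by the vector $b$ that vanishes outside $H_N$.
Then
\[
\Big|\sum_b(-1)^{|b|}p_\omega(b)\Big|
\le\sum_{H\subseteq[s]}\ \sum_{b:\,{\rm supp}\,b\subseteq H}\bm1[H_N(\bm j,b,\omega)=H]\,
\Big|\sum_{b':\,{\rm supp}\,b'\cap H=\emptyset}(-1)^{|b'|}p_\omega(b+b')\Big| .
\]
For a polynomial $f$ in one variable, Cauchy's formula reads $f(1)-f(0)=\E[f(z)/(z-1)]$, with $z$ uniform on the circle $|z|=\varrho$.
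Apply this in each variable outside $H$.
The last absolute value is then at most $(\varrho-1)^{-(s-|H|)}\E_\zeta|p_\omega(\zeta)|$, where $\zeta$ equals $b$ on $H$ and has independent uniform coordinates on that circle elsewhere.

Now sum over $\omega$ with Lemma~\ref{le:analytic}, and average over $\bm j$ with Jensen's inequality and Lemma~\ref{le:marking}.
The left side of Eq.~\eqref{eq:xor} is at most
\[
\sqrt e\sum_{H}2^{|H|}(\varrho-1)^{-(s-|H|)}\Big(\frac{s\eta}\tau\Big)^{|H|/2}
=\sqrt e\Big(\frac1{\varrho-1}+4s^2\varrho\sqrt\eta\Big)^s\le2\big(6s\eta^{1/4}\big)^s .\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{le:observables}}
\label{app:observables}

We use two published results.
First, random circuits on $q$ qubits with ${\rm poly}(q,t,\log(1/\delta))$ two-qubit gates reproduce the $t$-fold Haar twirl within $\delta$ in diamond norm \cite{BHH}.
Second, if $X_1,\dots,X_m$ are independent centered Hermitian matrices of dimension $d'$ and norm at most $2$, then $P(\|\frac1m\sum_jX_j\|\ge x)\le2d'e^{-mx^2/32}$ \cite[Theorem~1.3]{Tropp}.
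From now on $\pi$ denotes a permutation, or its action on tensor factors, and $\#\pi$ is its number of cycles.
Recall that
\begin{equation}
\label{eq:cycles}
\sum_{\pi\in S_t}d^{\#\pi-t}=\prod_{l=0}^{t-1}(1+l/d)\le e^{t^2/(2d)} .
\end{equation}

\begin{proof}
Put $\delta=10^{-12}m^{-5}$, and choose $q=O(\log(mk))$ with $d=2^q\ge16k^2/\delta$.
Draw the $V_j$ independently from random circuits that reproduce the $2k$-fold twirl within $\delta/2$.

{\bf Second moments.}
Let $F$ be a diagonal traceless operator on $2k$ copies with $\|F\|\le1$.
Its Haar twirl has the form $\sum_\pi c_\pi\pi$, where
\[
\sum_\pi d^{\#(\pi'^{-1}\pi)-2k}c_\pi=d^{-2k}\Tr[\pi'^{-1}F]\qquad(\pi'\in S_{2k}).
\]
The right side is zero for the identity and at most $d^{\#\pi'-2k}$ in modulus otherwise.
Let $\gamma=\sum_{\pi\ne{\rm id}}d^{\#\pi-2k}$, so that $\gamma\le4k^2/d$ by Eq.~\eqref{eq:cycles}.
Summing over $\pi'$ gives $\|c\|_1\le\gamma+\gamma\|c\|_1$.
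The twirl therefore has norm at most $2\gamma\le\delta/2$.
Adding the error of the random circuits, we obtain $\|\E B_j\otimes B_j\|\le\delta$ and $\|\E O_j\otimes O_j\|\le\delta$.
In particular, for states $\xi$ independent of $V_j$,
\begin{equation}
\label{eq:second}
\E(\Tr[\xi B_j])^2\le\delta,\qquad\E(\Tr[\xi O_j])^2\le\delta .
\end{equation}
Take $\xi=(I+O_{j'})/d$ in the second bound.
By Markov's inequality, (i) fails with probability at most $10^{10}m^2\delta\le0.01$.

{\bf The case $t\ge2$ of (ii).}
Let $\Gamma=\frac1m\sum_jB_j\otimes B_j$.
After reordering tensor factors, the left side of (ii) is $\Tr[(\xi\otimes\xi)\Gamma^{\otimes t}]\le\|\Gamma\|^t$.
With probability at least $0.9$, we have $\|\Gamma\|\le\delta+\sqrt{32\ln(20d^{2k})/m}$.
This is at most $\sqrt{\kappa/m}$ for a suitable $\kappa=O(kq\log m)$.

{\bf The case $t=1$ of (ii).}
We compress states by online learning, following \cite{ACHKN}.
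Let $J=\lceil\log_4m\rceil$, fix $\lambda\in\{2^{-1},\dots,2^{-J}\}$, and put $L=\lfloor8\lambda^{-2}\ln d^k\rfloor\ge1$.
To a list of at most $L$ signed indices associate the state $\xi'\propto\exp(\frac\lambda2\sum\pm B_j)$, where the sum runs over the list.

For every state $\xi$, some list satisfies $|\Tr[(\xi-\xi')B_j]|\le\lambda/2$ for all $j$.
Indeed, start from the empty list, for which the relative entropy $D(\xi\|\xi')$ is at most $\ln d^k$.
While some $B=\pm B_j$ has $\Tr[(\xi-\xi')B]>\lambda/2$, append it.
By the Golden--Thompson inequality and Hoeffding's lemma, the relative entropy changes by at most
\[
-\tfrac\lambda2\Tr[\xi B]+\ln\Tr[\xi'e^{\lambda B/2}]\le-\tfrac\lambda2\Tr[(\xi-\xi')B]+\tfrac{\lambda^2}8<-\tfrac{\lambda^2}8 .
\]
Hence there are at most $L$ steps.

Now fix a list and condition on the circuits that occur in it.
By Eq.~\eqref{eq:second}, the remaining indices satisfy $|\Tr[\xi'B_j]|\ge\lambda/2$ independently, each with probability at most $4\delta/\lambda^2\le16m\delta$.
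At least $L$ of them do so with probability at most $(16m^2\delta)^L$.
There are at most $(3m)^L$ lists and $J\le m$ scales, so this happens for some list and scale with probability at most $48m^4\delta<0.01$.
Otherwise, at every scale, every state $\xi$ has at most $2L$ indices with $|\Tr[\xi B_j]|\ge\lambda$.
Grouping the indices by dyadic size gives
\[
\sum_j(\Tr[\xi B_j])^2\le m4^{-J}+\sum_\lambda4\lambda^2\cdot2L\le1+64Jk\ln d=O(kq\log m).
\]
The three failure probabilities sum to less than one, so the required circuits exist.
\end{proof}

\section{Proof of Theorem~\ref{th:main} and Corollary~\ref{co:training}}
\label{app:main}

We first verify the moment matching.

\begin{proof}[Proof of Lemma~\ref{le:moments}]
Let $\mathcal{X}=\{0,1,4,\dots,K^2\}\cup\{2\}$, and put $\mu(x)=\prod_{y\in\mathcal{X}\setminus\{x\}}(y-x)^{-1}$ for $x\in\mathcal{X}$.
Up to a common sign, these are the weights of a divided difference on $K+2$ points.
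They therefore annihilate all polynomials of degree at most $K$.
We have $\mu(0)=1/(2K!^2)$ and, for $1\le i\le K$,
\[
|\mu(i^2)|=\frac2{|i^2-2|\,(K-i)!\,(K+i)!}\le\frac{4\mu(0)}{|i^2-2|}.
\]
The signs alternate, so the negative weights are at $1$ and at the positive even squares.
Their total mass is at most $4\mu(0)\big(1+\sum_{l\ge1}(4l^2-2)^{-1}\big)\le8\mu(0)$, and it equals the positive mass.
Let $\nu_0$ and $\nu_1$ be the normalized positive and negative parts of $\mu$.
\end{proof}

The next lemma shows that the purity of the training states does not help.
It combines the idea of random purification \cite{TWZ} with a one-sided likelihood comparison, as in the purity-testing bound of \cite{CCHL}.
We use Bombieri's inequality \cite{BBEM} in its Gaussian form: if $p_1,p_2$ are homogeneous holomorphic polynomials of a standard complex Gaussian vector, then $\E|p_1p_2|^2\ge\E|p_1|^2\,\E|p_2|^2$.

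\begin{lemma}
\label{le:purify}
Let $D\ge2N^2k^2$, and consider an adaptive protocol that measures $\ket\chi^{\otimes k}$ in each of $N$ rounds.
There is an adaptive protocol that measures $\rho^{\otimes k}$ in each of $N$ rounds and has the following property.
For every $\rho$, if $\chi$ is drawn once as in step 3 of Definition~\ref{def:ensembles}, then the two records are within $3Nk/\sqrt D$ in total variation.
\end{lemma}

\begin{proof}
Put $\Sigma=\rho\otimes I/D$.
Wick's formula gives $\E(gg^\dagger)^{\otimes t}=\sum_{\pi\in S_t}\pi\,\Sigma^{\otimes t}$.
Since $\Tr\Sigma^l\le D^{1-l}$, Eq.~\eqref{eq:cycles} yields $1\le\E\|g\|^{2t}\le e^{t^2/(2D)}$.
Let $P$ be the law of the original record, and put
\[
P'(\omega)=\E\prod_{t=1}^N\bra{g^{\otimes k}}E_{\omega,t}\ket{g^{\otimes k}} .
\]
This differs from $P$ by the weight $\|g\|^{2Nk}$ inside the expectation.
Thus
\[
\|P-P'\|_1\le\E\big|\|g\|^{2Nk}-1\big|\le\big(e^{2N^2k^2/D}-1\big)^{1/2}\le2Nk/\sqrt D .
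\]
Each factor in $P'(\omega)$ is a sum of squared moduli of homogeneous holomorphic polynomials.
Repeated use of Bombieri's inequality gives
\[
P'(\omega)\ge\prod_t\Tr[E_{\omega,t}\,\Phi(\rho^{\otimes k})],\qquad\Phi(X)=k!\,\Pi\,(X\otimes I/D^k)\,\Pi,
\]
where $\Pi$ projects onto the symmetric subspace of the $k$ copies.

The map $\Phi$ is completely positive.
For $X\ge0$ we have $\Tr\Phi(X)=\sum_\pi D^{\#\pi-k}\Tr[\pi X]\le e^{k^2/(2D)}\Tr X$.
So $e^{-k^2/(2D)}\Phi$ is a physical operation, and on $\rho^{\otimes k}$ it succeeds with probability at least $e^{-k^2/(2D)}$.
The new protocol applies it before each original measurement, and aborts if it fails.
Its law $P''$ satisfies $P''\le P'$ on completed records, and it aborts with probability at most $Nk^2/(2D)$.
The total variation distance is therefore
\[
\sum_\omega(P''(\omega)-P(\omega))_+\le\frac{Nk^2}{2D}+\frac{2Nk}{\sqrt D}\le\frac{3Nk}{\sqrt D}.\qedhere
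\]
\end{proof}

We can now prove the main theorem.
Throughout, $C$ is sufficiently large, so $M$ and $\ell$ are large as well.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Suppose that a $(k,N)$-protocol violates Eq.~\eqref{eq:main}.
Then $N\le M/\eps^2\le e^{2\ell}$.
We also have $k\le e^{3\ell}$ and $R\le M\le e^\ell$.

{\bf Step 1: choice of $\varphi$.}
Put $f(x)=\prod_{l=1}^k(1+\beta x_l)$ for $x\in\{\pm1\}^k$.
The state of $k$ copies of a register containing $O_j$ is $f(O_j^{(1)},\dots,O_j^{(k)})/d^k$.
Let $\bar f$ be $f$ clipped to the interval $[e^{-u},e^u]$, where
\[
u=\min\big\{2k\beta,\ k\beta^2+8\beta\sqrt{k\ell}\big\}=O\big(\eps\min\{k,\sqrt{k\ell}\}\big).
\]
The last estimate uses $k\le\ell/\eps^2$.
With expectations over uniform $x$, define
\begin{equation}
\label{eq:phi}
\tilde f=\bar f/\E\bar f,\qquad\alpha=e^{2u}-1,\qquad\varphi=(\tilde f-1)/\alpha .
\end{equation}
Since $e^{-2u}\le\tilde f\le e^{2u}$, the function $\varphi$ has values in $[-1,1]$, and it has mean zero.

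We have $|\ln(1\pm\beta)|\le2\beta$, so nothing is clipped if $u=2k\beta$.
In the other case, note that $\ln(1+\beta x_l)$ has mean at least $-\beta^2$ under the uniform law, and at most $\beta^2$ under the product law with density $f$.
Hoeffding's inequality gives
\[
\E|\bar f-f|\le\E\big[f\,\bm1[f>e^u]\big]+P(f<e^{-u})\le2e^{-8\ell}.
\]
In both cases $\E|\tilde f-f|\le4e^{-8\ell}$.
Put $A_j=\alpha B_j$, with $B_j$ from Lemma~\ref{le:observables}.
Then $A_j$ is traceless, $I+A_j$ is positive definite, and
\begin{equation}
\label{eq:clip}
\big\|((I+\beta O_j)/d)^{\otimes k}-(I+A_j)/d^k\big\|_1\le4e^{-8\ell}.
\end{equation}

Set $\eta=(33R)^{-4}$.
We have $\alpha^2(1+\alpha)^2\le4u^2e^{8u}$, $u^2=O(\eps^2k\ell)$, $\kappa=O(k\ell^2)$, $m\ge M_g/(2R)$ and $R=O(\ell^2)$.
Since Eq.~\eqref{eq:main} is violated, for large $C$ we get
\[
\frac{N\kappa\,\alpha^2(1+\alpha)^2}{m\,\eta^2}=O\Big(\frac{N\ell^{21}k^2\eps^2e^{8u}}{M_g}\Big)\le1 .
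\]
By Lemma~\ref{le:observables}(ii), this implies Eq.~\eqref{eq:hyp} for all $t$.
Indeed, $N\alpha^2\kappa/m\le\eta$, and for $t\ge2$ we have $N\alpha^{2t}(\kappa/m)^{t/2}\le(N\alpha^4\kappa/m)^{t/2}\le\eta^t$.

{\bf Step 2: the records are close.}
We change the law of the training states from $\mathcal{E}_0$ to $\mathcal{E}_1$, one state at a time.
In one such change, condition on all the other states.
The protocol then becomes an adaptive protocol on $\ket\chi^{\otimes k}$ for the state in question.
We apply Lemma~\ref{le:purify}, and then make the replacement \eqref{eq:clip} in every round and every register of $S$.
Under either hypothesis, this changes the record by at most $3Nk/\sqrt D+4NRe^{-8\ell}$ in total variation.

Let $F(S)$ be the law of the resulting record given $S$, averaged over $\bm j$.
M\"obius inversion gives
\[
F(S)=\sum_{T\subseteq S}\Delta_T,\qquad\Delta_T=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}F(T').
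\]
In all terms of $\Delta_T$, the registers outside $T$ are maximally mixed and can be absorbed into the measurements.
Theorem~\ref{th:xor} therefore gives $\|\Delta_T\|_1\le2(6s\eta^{1/4})^s$ for $|T|=s\ge1$.
Moreover, $P(T\subseteq S)=\E\binom{|S|}{s}/\binom Rs$, which is the same under both hypotheses when $s\le K$.
Using $\binom Rs\le(eR/s)^s$, we obtain
\[
\tfrac12\big\|\E_0F(S)-\E_1F(S)\big\|_1\le\sum_{s>K}\binom Rs(6s\eta^{1/4})^s\le\sum_{s>K}\Big(\frac{6e}{33}\Big)^s\le2^{-K}.
\]
Summing over the $M$ changes, the total variation distance between the records under the two hypotheses is at most
\begin{equation}
\label{eq:close}
M\big(2^{-K}+6Nk/\sqrt D+8NRe^{-8\ell}\big)\le0.1 .
\end{equation}

{\bf Step 3: the losses are far apart.}
For a Hermitian operator $O$ on the registers with $\|O\|\le1$, the variable $\bra gO\ket g$ has mean $\Tr[\rho O]$ and variance at most $1/D$.
Also $|\bra\chi O\ket\chi-\bra gO\ket g|\le|1-\|g\|^2|$.
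Hence $\E|\bra\chi O\ket\chi-\Tr[\rho O]|\le2/\sqrt D$.
By Markov's inequality, with probability at least $0.99$ this error is at most $\eps/10$ for all $MM_g$ pairs of a state and an observable $O_{r,j}$.
The value $\Tr[\rho O_{r,j}]$ equals $\beta$ for a planted pair.
For the other pairs its modulus is at most $10^{-5}\beta=\eps/10$, by Lemma~\ref{le:observables}(i).

The function $c(x)=\sqrt{1/2-x/4}$ is $\frac14$-Lipschitz on $[-1,1]$, and $\Delta=c(0)-c(\beta)$ lies in $[\beta/6,\beta/4]$.
On the above event, Eq.~\eqref{eq:cost} gives
\begin{equation}
\label{eq:ideal}
\big|\Lloc-(c(0)-\Delta W)\big|\le\eps/20,
\end{equation}
where $W$ is the largest mass that a transport plan can put on planted pairs.

Under $\mathcal{E}_0$, we bound $W$ by the fraction of states with $S\ne\emptyset$.
Thus $\E_0W\le\frac1{16}\cdot\frac78=\frac{14}{256}$.

Under $\mathcal{E}_1$, each state has $S\neq\emptyset$ with probability $1/16$.
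Let each such state choose one of its planted circuits uniformly.
By symmetry, the number $X$ of states choosing a given one of the $Rm$ circuits is binomial with parameters $M$ and $1/(16Rm)$.
A circuit can receive the mass of $\lambda=M/M_g\ge1$ states.
The excess satisfies $(X-\lambda)_+\le X(X-1)/(2\lambda)$: this is trivial for $X\le1$, and follows from $X-\lambda\le X^2/(4\lambda)$ for $X\ge2$.
Discard the excess, and complete the resulting partial plan arbitrarily.
This shows that
\[
\E_1W\ge\frac1{16}-\frac{Rm}{M}\cdot\frac{M^2}{2\lambda(16Rm)^2}=\frac1{16}-\frac{M_g}{512\,Rm}\ge\frac{15}{256}.
\]

Changing one training state changes $W$ by at most $1/M$.
By the bounded differences inequality, $|W-\E_hW|\le1/2048$ with probability at least $0.99$.
Put $\mathcal{L}_*=c(0)-\frac{29}{512}\Delta$.
Since $\frac3{2048}\Delta-\eps/20>2\eps$, Eq.~\eqref{eq:ideal} shows that, with probability at least $0.98$ in each case,
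\begin{equation}
\label{eq:far}
\Lloc>\mathcal{L}_*+2\eps\ \ \text{under }\mathcal{E}_0,\qquad
\Lloc<\mathcal{L}_*-2\eps\ \ \text{under }\mathcal{E}_1 .
\end{equation}
If the protocol estimated the loss within $\eps$, comparing its output with $\mathcal{L}_*$ would identify each hypothesis with probability at least $0.98\cdot\frac23>0.65$.
The records would then have total variation distance at least $0.3$, contradicting Eq.~\eqref{eq:close}.
All ground costs are at least $1/2$ by Eq.~\eqref{eq:cost}, and the numbers of qubits and gates follow from Sec.~\ref{sec:circuits}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:training}]
We construct a circuit $U_*$ whose local cost equals $\mathcal{L}_*$ on every state $\ket\chi\ket{0^w}$.
It applies a CNOT from the first ancilla to every data qubit, and then a Hadamard gate on that ancilla.
Each of these $w+1$ qubits contributes $1/2$ to the sum in the local cost.
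It also rotates each of the other $w-1$ ancillas so that it contributes a chosen value $p\in[0,1]$.
The squared cost is $\big((w+1)/2+(w-1)p\big)/(2w)$.
Since $\mathcal{L}_*^2\in[0.48,0.5]$, it equals $\mathcal{L}_*^2$ for a suitable $p$.

Concatenate a layout of rotations for the circuits of Theorem~\ref{th:main} with one for $U_*$.
Setting the parameters of either part to zero turns that part into the identity.
This gives two parameter vectors, one with the loss in Eq.~\eqref{eq:far} and one with loss exactly $\mathcal{L}_*$.
A selection within $\eps$ of the smaller loss identifies the hypothesis whenever Eq.~\eqref{eq:far} holds.
If Eq.~\eqref{eq:main} were violated, this would again contradict Eq.~\eqref{eq:close}.
\end{proof}

\end{document}
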